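\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\X{\mathcal{X}}
\def\K{\mathcal{K}}
\def\O{\mathcal{O}}
\def\Ot{\widetilde{\mathcal{O}}}
\def\Vb{\bar{V}}
\def\Reg{\mathrm{Reg}}
\def\eb{\mathbf{e}}
\def\g{\mathbf{g}}
\def\tg{\widetilde{\mathbf{g}}}
\def\h{\mathbf{h}}
\def\q{\mathbf{q}}
\def\ub{\mathbf{u}}
\def\vb{\mathbf{v}}
\def\w{\mathbf{w}}
\def\wh{\widehat{\mathbf{w}}}
\def\x{\mathbf{x}}
\def\p{\mathbf{p}}
\def\Db{\boldsymbol{\Delta}}
\def\sumT{\sum_{t=1}^T}
\def\define{\triangleq}
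\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Proof of the Gradient-Variation Regret Bounds\\ for Two-Point Bandit Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient variation $V_T$ measures how quickly the losses of an online problem change. For Bandit Convex Optimization (BCO) with two-point feedback in dimension $d$, \citet{yu2026} proved that the algorithm of \citet{chiang2013} has regret $\Ot(d^{3/2}\sqrt{V_T})$ on convex losses and $\O(\frac d\lambda\log(dV_T))$ on $\lambda$-strongly convex losses. Their proof studies the waiting times between samples of each coordinate, using a coupon-collector estimate, a tail bound, and the distribution of the last visit. We give a short, self-contained proof of both theorems, for the same algorithm and step sizes, in which no waiting time appears. The error of the algorithm's gradient memory contracts in mean square, as in the analysis of error feedback, and one triangle inequality then bounds it by the drift of the gradients. The proof also gives $\O(d^{3/2}\sqrt{1+V_T})$ with no logarithmic factor for a slightly larger step size, and it extends to adaptive environments in the convex case.
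\end{abstract}

\section{Introduction}
\label{sec:intro}

In online convex optimization, a learner makes decisions in a convex set $\X\subseteq\R^d$ against convex losses $f_1,\dots,f_T$. With \emph{two-point bandit feedback}, it picks $\x_t,\x_t'\in\X$ in round $t$ and sees only the values of $f_t$ at these two points. Its regret is
\[
\Reg_T\define\sumT\frac{f_t(\x_t)+f_t(\x_t')}{2}-\min_{\x\in\X}\sumT f_t(\x).
\]
Slowly changing losses should be easier to learn. The usual measure of change is the \emph{gradient variation} \citep{chiang2012},
\[
V_T\define\sum_{t=2}^T\sup_{\x\in\X}\|\nabla f_t(\x)-\nabla f_{t-1}(\x)\|^2 .
\]

\citet{chiang2013} obtained the first bounds in terms of $V_T$ in this model. Their algorithm stores an estimate of the gradient and refreshes one random coordinate of it per round. \citet{yu2026} lowered the dimension dependence from $d^2$ to $d^{3/2}$ for convex losses and from $d^2$ to $d$ for strongly convex losses (Table~\ref{tab:results}). More recently, \citet{wang2026} bounded two-point regret by the error of an arbitrary gradient predictor, and report the result of \citet{chiang2013} as a special case. To our knowledge, the proof of \citet{yu2026} is the simplest available for the improved bounds.

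\begin{table}[t]
\centering
\caption{Expected regret in two-point BCO for $V_T\ge2$. The second row displays the logarithmic terms that occur in the proofs of \citet{yu2026}.}
\label{tab:results}
\smallskip
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\toprule
& \textbf{Convex} & \textbf{$\lambda$-Strongly Convex}\\
\midrule
\citet{chiang2013} & $\Ot(d^2\sqrt{V_T})$ & $\O(\frac{d^2}\lambda\log(dV_T))$\\
\citet{yu2026} & $\O(\sqrt{d^3V_T\log d+d^3\log(dT)})$ & $\O(\frac d\lambda(\log(dV_T)+\log\log T))$\\
\midrule
This paper, their step sizes & $\O(\sqrt{d^3V_T+d^3\log(dT)})$ & $\O(\frac d\lambda\log(dV_T))$\\
This paper, larger step size & $\O(\sqrt{d^3V_T})$ & \\
\bottomrule
\end{tabular}
\end{table}

The difficulty is that the stored coordinates are stale. Both \citet{chiang2013} and \citet{yu2026} measure staleness by \emph{age}: they multiply the change in each partial derivative by the time between two samples of that coordinate. For nonlinear losses these two factors are correlated, since the same samples drive the iterates. Separating them is the main technical work of \citet{yu2026}, and it is where their logarithmic factors come from.

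We measure staleness by the \emph{error} of the stored vector. Refreshing a uniformly random coordinate removes, on average, a $1/d$ fraction of the squared error, after which the gradient drifts. The triangle inequality in $L^2$ combines these two effects however they are correlated, so there is nothing to separate.

This mechanism is known in offline optimization. With exact partial derivatives, the estimator of \citet{chiang2013} is the coordinate version of SEGA \citep{hanzely2018}, whose analysis uses the same one-step contraction. A contraction-plus-drift recursion is also the basis of the error-feedback method EF21 \citep{richtarik2021}. Our contribution is to observe that this recursion replaces the entire waiting-time analysis in the bandit problem.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the main theorem of \citet[Theorem~1]{yu2026}, including its worst-case branch, from first principles and with fewer logarithmic factors (Theorem~\ref{thm:cvx}).
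\item The same lemmas give their strongly convex bounds, without the $\log\log T$ term and without cancellation against negative stability terms (Theorem~\ref{thm:scvx}).
\item One further inequality extends the convex bound to adaptive environments, a direction they left open (Theorem~\ref{thm:adaptive}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting and reviews the existing proof. Section~\ref{sec:method} gives the new argument and the two theorems. Section~\ref{sec:ext} treats adaptive environments, and Section~\ref{sec:concl} concludes. The appendices complete the proofs, which use no result from the cited papers.

\section{Preliminaries}
\label{sec:prelim}

This section states the assumptions, the algorithm, and the steps of its earlier analysis.

\subsection{Notations and Assumptions}

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, $\B$ is its unit ball, $\eb_1,\dots,\eb_d$ is the standard basis, and $\Pi_\K$ is the projection onto $\K$. Constants hidden by $\O(\cdot)$ and $\lesssim$ in our results depend only on the parameters $r,R,G,L$ below. The notation $\Ot(\cdot)$ also hides logarithms of $d$ and $T$.

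The assumptions are those of \citet{yu2026}. Except in Section~\ref{sec:ext}, the losses are fixed in advance.

\begin{Assumption}[Boundedness]\label{ass:1}
$\X$ is a compact convex set with $r\B\subseteq\X\subseteq R\B$.
\end{Assumption}
\begin{Assumption}[Lipschitzness]\label{ass:2}
Every $f_t$ is $G$-Lipschitz on $\X$.
\end{Assumption}
\begin{Assumption}[Smoothness]\label{ass:3}
Every $\nabla f_t$ is $L$-Lipschitz on $\X$.
\end{Assumption}

\subsection{A Review of Chiang et al.\ (2013) and Yu et al.\ (2026)}
\label{sec:review}

Algorithm~\ref{alg:main} is optimistic online gradient descent with a gradient estimator $\g_t$ and a memory $\tg_t$ that serves as the optimism. To write both in vector form, let $\q_t\in\R^d$ collect \emph{all} central differences at the current center $\w_t$, and let $P_t$ project onto the sampled coordinate:
\[
q_{t,i}\define\frac{f_t(\w_t+\delta\eb_i)-f_t(\w_t-\delta\eb_i)}{2\delta},
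\qquad P_t\define\eb_{i_t}\eb_{i_t}^\top .
\]
In terms of the \emph{tracking error} $\h_t\define\q_t-\tg_t$, the construction of \citet{chiang2013} reads
\begin{equation}\label{eq:est}
\g_t=\tg_t+d\,P_t\h_t,\qquad \tg_{t+1}=\tg_t+P_t\h_t .
\end{equation}
Only the observed entry $q_{t,i_t}$ is needed to compute these vectors.

\begin{algorithm}[t]
\caption{The two-point algorithm of \citet{chiang2013}, as run by \citet{yu2026}}
\label{alg:main}
\begin{algorithmic}[1]
\Require Step sizes $\eta_t>0$, each determined by the rounds before $t$.
\State Set $\delta=1/(2d^2LTR)$, $\xi=\delta/r$, $\K=(1-\xi)\X$, and $\wh_1=\tg_1=\mathbf 0$.
\For{$t=1,\dots,T$}
\State Set $\w_t=\Pi_\K[\wh_t-\eta_t\tg_t]$.
\State Draw $i_t$ uniformly from $\{1,\dots,d\}$ and query $\x_t=\w_t+\delta\eb_{i_t}$ and $\x_t'=\w_t-\delta\eb_{i_t}$.
\State Form $\g_t$ and $\tg_{t+1}$ by \eqref{eq:est}, and set $\wh_{t+1}=\Pi_\K[\wh_t-\eta_t\g_t]$.
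\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm presupposes $\xi\le1$, in which case $\K+\delta\B\subseteq\X$ and all queries are feasible. Its regret is governed by the \emph{non-consecutive gradient variation} $\Vb_T$ and by the expected movement $S_T$:
\[
\Vb_t\define\sum_{s=1}^t\|\g_s-\tg_s\|^2,\qquad
S_T\define\E\sum_{t=2}^T\|\w_t-\w_{t-1}\|^2 .
\]
Let $\rho_{t,i}$ be the time from the last sample of coordinate $i$ before round $t$ to its next sample. \citet{yu2026} control $\Vb_T$ in four steps.
\begin{enumerate}
\item[(i)] They telescope between successive samples of each coordinate and regroup, obtaining two sums weighted by $\rho_{t,i}$ (their Lemma~1, due to \citealp{chiang2013}).
\item[(ii)] For the sum that leads to $V_T$, they bound $\E[\max_i\rho_{t,i}]$ by a forward and a backward coupon-collector time (their Appendix~B).
\item[(iii)] For the sum that leads to $S_T$, they bound all gaps at once with high probability and treat the failure event separately (their Appendix~C.2).
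\item[(iv)] For a single summand of $\Vb_T$, they sum over the joint distribution of $i_t$ and its last sampling time (their Appendix~A).
\end{enumerate}

\section{Our Method}
\label{sec:method}

In Section~\ref{sec:cvx} we replace steps (i)--(iii) by one recursion and step (iv) by an induction, which settles the convex case. Section~\ref{sec:scvx} applies the same two estimates to strongly convex losses.

\subsection{Simplification of the Convex Case}
\label{sec:cvx}

Let $\E_t$ denote expectation given $i_1,\dots,i_{t-1}$. These draws determine $\w_t$, $\q_t$, $\tg_t$ and $\h_t$. The only property of the sampling that we use is $\E_t[P_t]=I/d$. Since $P_t$ is an orthogonal projection, it gives
\begin{equation}\label{eq:proj}
\E_t\|P_t\vb\|^2=\tfrac1d\|\vb\|^2,\qquad
\E_t\|(I-P_t)\vb\|^2=\big(1-\tfrac1d\big)\|\vb\|^2
\end{equation}
for every $\vb$ determined by $i_1,\dots,i_{t-1}$. By \eqref{eq:est}, we also have
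\begin{equation}\label{eq:moments}
\E_t[\g_t]=\q_t,\qquad \E_t\|\g_t-\tg_t\|^2=d\,\|\h_t\|^2 .
\end{equation}

Put $\Db_t\define\q_t-\q_{t-1}$, with $\q_0=\h_0=\mathbf 0$ and $P_0=0$. The memory update in \eqref{eq:est} says that
\begin{equation}\label{eq:rec}
\h_t=(I-P_{t-1})\h_{t-1}+\Db_t,\qquad t=1,\dots,T.
\end{equation}
Regard this as one identity between sequences of random vectors, and measure such sequences in the $L^2$ norm $\tn{\vb}\define(\E\sumT\|\vb_t\|^2)^{1/2}$. This norm is finite because the draws have finitely many outcomes. The triangle inequality and \eqref{eq:proj} give
\[
\tn{\h}\le\sqrt{1-\tfrac1d}\;\tn{\h}+\tn{\Db}\le\big(1-\tfrac1{2d}\big)\tn{\h}+\tn{\Db}.
\]
Hence $\tn{\h}\le2d\,\tn{\Db}$, and by \eqref{eq:moments},
\begin{equation}\label{eq:key}
\sqrt{\E[\Vb_T]}=\sqrt d\;\tn{\h}\le2d^{3/2}\,\tn{\Db}.
\end{equation}
This completes the passage from non-consecutive to consecutive differences. The two summands in \eqref{eq:rec} are in general dependent, because $\w_t$ depends on $i_{t-1}$, but the triangle inequality does not require independence.

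Up to a negligible error, $\Db_t$ equals $\nabla f_t(\w_t)-\nabla f_{t-1}(\w_{t-1})$, so smoothness turns \eqref{eq:key} into the first lemma below. The second follows from \eqref{eq:proj} by induction. Both are proved in Appendix~\ref{app:est}. From now on,
\[
H\define G+\frac1R,\qquad C_0\define1+\frac{G}{Lr}.
\]

\begin{Lemma}\label{lem:total}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, Algorithm~\ref{alg:main} satisfies
\[
\sqrt{\E[\Vb_T]}\le2d^{3/2}\big(H+\sqrt{V_T}+L\sqrt{S_T}\big).
\]
\end{Lemma}

\begin{Lemma}\label{lem:single}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, Algorithm~\ref{alg:main} satisfies $\E\|\tg_t\|^2\le H^2$ and $\E\|\g_t-\tg_t\|^2\le4dH^2$ in every round.
\end{Lemma}

What remains is the usual analysis of optimistic gradient descent, written out in Appendices~\ref{app:decomp} and~\ref{app:cvx}.

\begin{Theorem}\label{thm:cvx}
Let the losses be convex and let Assumptions~\ref{ass:1}--\ref{ass:3} hold. For any $\kappa>0$, Algorithm~\ref{alg:main} with $\eta_t=R/\sqrt{\kappa^2+\Vb_{t-1}}$ satisfies
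\[
\E[\Reg_T]\le C_0+6R\kappa+12R\min\Big\{d^{3/2}\big(H+\sqrt{V_T}\big)+\frac{12d^3R^2L^2}{\kappa},\ H\sqrt{dT}\Big\}.
\]
In particular:
\begin{itemize}
\item The choice $\kappa^2=1152\,d^3R^4L^2\log(dT)$ of \citet{yu2026}, with $dT\ge2$, gives
\[
\E[\Reg_T]\le\O\Big(\sqrt{\min\{d^3V_T,\,dT\}+d^3\log(dT)}\Big).
\]
\item The choice $\kappa^2=d^3R^4L^2$ gives $\E[\Reg_T]\le\O\big(\sqrt{\min\{d^3V_T,\,dT\}+d^3}\big)$.
\end{itemize}
\end{Theorem}

\begin{Remark}\label{rem:degenerate}
The first item contains Theorem~1 of \citet{yu2026}, which is stated as $\Ot(\sqrt{\min\{d^3V_T,\,dT+d^3\}})$. Their proof has the same additive term $d^3\log(dT)$ under the root (their Appendix~C.3), and their statement absorbs it by treating $V_T$ as bounded away from zero. Some additive term is necessary: a fixed nonzero linear loss has $V_T=0$ and positive regret.
\end{Remark}

\subsection{Simplification of the Strongly Convex Case}
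\label{sec:scvx}

For $\eta_t=1/(\lambda t)$, \citet{yu2026} split into cases according to the size of $S_T$ and cancel it against negative terms in the regret. This can be avoided. The step sizes are square-summable, so Lemma~\ref{lem:single} directly gives $S_T\lesssim d/\lambda$, and Lemma~\ref{lem:total} then bounds $\E[\Vb_T]$ with no further dependence on $T$. Appendix~\ref{app:scvx} gives the details.

\begin{Theorem}\label{thm:scvx}
Let the losses be $\lambda$-strongly convex with $\lambda>0$, and let Assumptions~\ref{ass:1}--\ref{ass:3} hold. Algorithm~\ref{alg:main} with $\eta_t=1/(\lambda t)$ satisfies
\[
\E[\Reg_T]\le\O\Big(\frac d\lambda\log\min\{d(2+V_T),\,2T\}\Big).
\]
\end{Theorem}

With the convention of Remark~\ref{rem:degenerate}, this contains both Theorem~2 and Corollary~1 of \citet{yu2026}. The hidden constant involves neither $\lambda$ nor $\log\log T$.

\section{Extension to Adaptive Environments}
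\label{sec:ext}

Call the environment \emph{adaptive} if $f_t$ may be any function of $i_1,\dots,i_{t-1}$, and hence of all earlier queries. Then $V_T$ and the best point in hindsight are random. The derivation of \eqref{eq:key} is unaffected, because $\q_t$ is still determined before $i_t$ is drawn. The random comparator costs one martingale term, which is bounded in Appendix~\ref{app:adaptive}.

\begin{Theorem}\label{thm:adaptive}
Let an adaptive environment choose convex losses satisfying Assumptions~\ref{ass:1}--\ref{ass:3}. Algorithm~\ref{alg:main} with $\eta_t=R/\sqrt{d^3R^4L^2+\Vb_{t-1}}$ satisfies
\[
\E[\Reg_T]\le\O\Big(\sqrt{\min\{d^3\,\E[V_T],\,dT\}+d^3}\Big).
\]
\end{Theorem}

\section{Conclusion}
\label{sec:concl}

The two gradient-variation theorems of \citet{yu2026} for two-point BCO follow from the recursion \eqref{eq:rec} and the standard analysis of optimistic gradient descent. The exponent $3/2$ has a direct explanation: the memory lags behind the drift by a factor of order $d$, and observing one coordinate costs another $\sqrt d$. We have not revisited their variance, small-loss, one-point, dynamic or universal regret bounds. We also do not know whether another algorithm can improve on $d^{3/2}$.

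\appendix

\section{Properties of the Gradient Estimator}
\label{app:est}

The entry $q_{t,i}$ is the average of the partial derivative $\nabla_if_t$ over the segment from $\w_t-\delta\eb_i$ to $\w_t+\delta\eb_i$. By smoothness it is within $L\delta/2$ of $\nabla_if_t(\w_t)$. Therefore
\begin{equation}\label{eq:bias}
\|\q_t-\nabla f_t(\w_t)\|\le\frac{\sqrt d\,L\delta}{2}\le\varepsilon\define\frac1{4RT},
\qquad\text{and so}\qquad \|\q_t\|\le G+\varepsilon\le H .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
By \eqref{eq:bias} and smoothness, $\|\Db_1\|\le G+2\varepsilon$, and for $t\ge2$,
\[
\|\Db_t\|\le2\varepsilon+\sup_{\x\in\X}\|\nabla f_t(\x)-\nabla f_{t-1}(\x)\|+L\|\w_t-\w_{t-1}\| .
\]
The triangle inequality in $L^2$ gives $\tn{\Db}\le G+2\varepsilon\sqrt T+\sqrt{V_T}+L\sqrt{S_T}$. Since $G+2\varepsilon\sqrt T\le H$, the lemma follows from \eqref{eq:key}.
\end{proof}

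\begin{proof}[Proof of Lemma~\ref{lem:single}]
The two summands of $\tg_{t+1}=(I-P_t)\tg_t+P_t\q_t$ are orthogonal, so \eqref{eq:proj} gives
\[
\E\|\tg_{t+1}\|^2=\big(1-\tfrac1d\big)\E\|\tg_t\|^2+\tfrac1d\,\E\|\q_t\|^2 .
\]
As $\tg_1=\mathbf 0$ and $\|\q_t\|\le H$, induction yields $\E\|\tg_t\|^2\le H^2$. By \eqref{eq:moments}, $\E\|\g_t-\tg_t\|^2=d\,\E\|\q_t-\tg_t\|^2\le4dH^2$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:method}}

\subsection{Regret Decomposition}
\label{app:decomp}

This part is standard \citep{flaxman2005,chiang2012,rakhlin2013}. Let $\x^\star$ minimize $\sum_tf_t$ over $\X$, let $\ub\define(1-\xi)\x^\star\in\K$, and write
\[
a_t\define\|\g_t-\tg_t\|,\quad
y_t\define\|\w_t-\wh_t\|,\quad
z_t\define\|\w_t-\wh_{t+1}\|,\quad
D_t\define\|\wh_t-\ub\| .
\]
The set $\K$ has diameter at most $2R$ and $\Pi_\K$ is nonexpansive, so
\begin{equation}\label{eq:steps}
y_t\le\eta_t\|\tg_t\|,\qquad z_t\le\min\{2R,\ \eta_ta_t\},\qquad \|\w_t-\w_{t-1}\|\le y_t+z_{t-1}.
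\end{equation}

\begin{Lemma}\label{lem:decomp}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, if the losses are $\lambda$-strongly convex with $\lambda\ge0$, then
\[
\E[\Reg_T]\le C_0+\E\sumT\Big[a_tz_t+\frac{D_t^2-D_{t+1}^2}{2\eta_t}-\frac{y_t^2+z_t^2}{2\eta_t}-\frac\lambda2\|\w_t-\ub\|^2\Big].
\]
\end{Lemma}

\begin{proof}
Replacing both queries by $\w_t$, and $\x^\star$ by $\ub$, changes the regret by at most $GT(\delta+\xi R)\le2GT\delta R/r\le G/(Lr)$. By $\lambda$-strong convexity and \eqref{eq:bias},
\[
f_t(\w_t)-f_t(\ub)\le\ip{\q_t}{\w_t-\ub}-\tfrac\lambda2\|\w_t-\ub\|^2+2R\varepsilon ,
\]
and the terms $2R\varepsilon$ sum to less than $1$. Since $\ub$ is deterministic, \eqref{eq:moments} gives
\begin{equation}\label{eq:unbiased}
\E\ip{\q_t}{\w_t-\ub}=\E\ip{\g_t}{\w_t-\ub}.
\end{equation}
For $\p=\Pi_\K[\wh_t-\eta_t\vb]$ and $\x\in\K$, the optimality condition of the projection is
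\[
2\eta_t\ip{\vb}{\p-\x}\le2\ip{\wh_t-\p}{\p-\x}=\|\wh_t-\x\|^2-\|\wh_t-\p\|^2-\|\p-\x\|^2 .
\]
Apply it with $(\vb,\p,\x)=(\g_t,\wh_{t+1},\ub)$ and with $(\tg_t,\w_t,\wh_{t+1})$. The terms $\|\wh_t-\wh_{t+1}\|^2$ cancel, leaving
\begin{align*}
\ip{\g_t}{\w_t-\ub}
&=\ip{\g_t-\tg_t}{\w_t-\wh_{t+1}}+\ip{\g_t}{\wh_{t+1}-\ub}+\ip{\tg_t}{\w_t-\wh_{t+1}}\\
&\le a_tz_t+\frac{D_t^2-D_{t+1}^2-y_t^2-z_t^2}{2\eta_t}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cvx}}
\label{app:cvx}

\begin{proof}
Let $B_t\define\sqrt{\kappa^2+\Vb_t}$, so that $\eta_t=R/B_{t-1}$. We bound the three sums in Lemma~\ref{lem:decomp} with $\lambda=0$.

For the first sum we use both bounds on $z_t$ in \eqref{eq:steps}, a device familiar from scale-free online learning \citep{orabona2018}. Since $B_t\le B_{t-1}+a_t$, they give $z_t(B_t+B_{t-1})\le2z_tB_{t-1}+z_ta_t\le4Ra_t$. Thus
\[
\sumT a_tz_t\le\sumT\frac{4Ra_t^2}{B_t+B_{t-1}}=4R\sumT(B_t-B_{t-1})\le4RB_T .
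\]
For the second sum, $\eta_t$ is nonincreasing and $D_t\le2R$, so summation by parts gives
\[
\sumT\frac{D_t^2-D_{t+1}^2}{2\eta_t}\le\frac{2R^2}{\eta_T}\le2RB_T .
\]
For the third sum, $1/\eta_t\ge\kappa/R$ and $y_t^2+z_{t-1}^2\ge\frac12\|\w_t-\w_{t-1}\|^2$, so
\[
\E\sumT\frac{y_t^2+z_t^2}{2\eta_t}\ge\frac{\kappa}{4R}S_T .
\]
By Jensen's inequality, $\E[B_T]\le\kappa+\sqrt{\E[\Vb_T]}$. Altogether,
\begin{equation}\label{eq:master}
\E[\Reg_T]\le C_0+6R\kappa+6R\sqrt{\E[\Vb_T]}-\frac\kappa{4R}S_T .
\end{equation}
The first branch of the minimum follows from Lemma~\ref{lem:total} and the AM-GM inequality in the form
\[
12RLd^{3/2}\sqrt{S_T}-\frac{\kappa}{4R}S_T\le\frac{144\,d^3R^3L^2}{\kappa}.
\]
The second follows from Lemma~\ref{lem:single}, which gives $\sqrt{\E[\Vb_T]}\le2H\sqrt{dT}$. For both stated choices of $\kappa$ we have $d^3/\kappa\lesssim d^{3/2}\lesssim\kappa$, which yields the two special cases.
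\end{proof}

\subsection{Proof of Theorem~\ref{thm:scvx}}
\label{app:scvx}

\begin{proof}
Smoothness forces $\lambda\le L$. With $\eta_t=1/(\lambda t)$, summation by parts gives
\[
\sumT\frac{D_t^2-D_{t+1}^2}{2\eta_t}\le\frac\lambda2\sumT D_t^2\le\frac\lambda2D_1^2+\frac\lambda2\sumT D_{t+1}^2 .
\]
Here $D_1\le R$. Factoring a difference of squares shows that $D_{t+1}^2-\|\w_t-\ub\|^2\le4Rz_t$. Dropping the terms $-(y_t^2+z_t^2)/(2\eta_t)$ from Lemma~\ref{lem:decomp}, we obtain
\[
\E[\Reg_T]\le C_0+LR^2+\sumT c_t,\qquad c_t\define\E[(a_t+2LR)z_t].
\]
Let $n\define\lceil L/\lambda\rceil\le2L/\lambda$, so that $\eta_t\lesssim n/t$. Let $b_t\define(\E[a_t^2])^{1/2}$. By \eqref{eq:steps} and Lemma~\ref{lem:single},
\[
c_t\lesssim\min\Big\{b_t+1,\ \frac nt(b_t^2+b_t)\Big\}\lesssim d\min\Big\{1,\frac nt\Big\}.
\]
Summing over $t$ already gives the bound $\O(\frac d\lambda\log(2T))$.

For the bound in terms of $V_T$, we split the sum as in \citet[Lemma~9]{yan2023}. Put $\sigma^2\define\sum_tb_t^2=\E[\Vb_T]$ and $m\define n+\lceil\sigma^2\rceil$. The rounds $t\le m$ contribute $\O(dn(1+\log\frac mn))$. By Cauchy--Schwarz and $\sum_{t>m}t^{-2}\le1/m$, the later rounds contribute $\O(n(\sigma^2/m+\sigma/\sqrt m))=\O(n)$. Hence
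\begin{equation}\label{eq:sc}
\E[\Reg_T]\lesssim dn\log(2+\sigma^2/n).
\end{equation}
Finally, \eqref{eq:steps} and Lemma~\ref{lem:single} give, for $t\ge2$,
\[
\E\|\w_t-\w_{t-1}\|^2\le\min\big\{4R^2,\ 2\eta_t^2H^2+8\eta_{t-1}^2dH^2\big\}\lesssim d\min\{1,\,n^2/t^2\},
\]
so $S_T\lesssim dn$. By Lemma~\ref{lem:total}, $\sigma^2\lesssim d^3(1+V_T+dn)\lesssim nd^4(1+V_T)$. Substituting into \eqref{eq:sc} gives $\E[\Reg_T]\lesssim\frac d\lambda\log(d(2+V_T))$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:ext}}
\label{app:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The proofs of Lemmas~\ref{lem:total} and~\ref{lem:single} apply unchanged, with $\E[V_T]$ in place of $V_T$. In Appendices~\ref{app:decomp} and~\ref{app:cvx}, only \eqref{eq:unbiased} uses that $\ub$ is deterministic, and we replace it by a standard martingale estimate.

By \eqref{eq:moments}, the vectors $\g_t-\q_t$ are martingale differences, so they are orthogonal in $L^2$ and $\E\ip{\g_t-\q_t}{\w_t}=0$. Since the mean minimizes the mean squared error, $\E_t\|\g_t-\q_t\|^2\le\E_t\|\g_t-\tg_t\|^2$. Using $\|\ub\|\le R$, we get
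\[
\E\sumT\ip{\q_t-\g_t}{\w_t-\ub}
=\E\Big\langle\sumT(\g_t-\q_t),\ \ub\Big\rangle
\le R\Big(\sumT\E\|\g_t-\q_t\|^2\Big)^{1/2}
\le R\sqrt{\E[\Vb_T]} .
\]
Thus \eqref{eq:master} holds with $7R\sqrt{\E[\Vb_T]}$ in place of $6R\sqrt{\E[\Vb_T]}$. The last paragraph of Appendix~\ref{app:cvx}, with $\kappa^2=d^3R^4L^2$, then gives the claim, with only the numerical constants changed.
\end{proof}

\end{document}
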